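# When Does Data Selection Beat Keeping Everything? Sharp Finite-Pool Limits in Linear Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritizing some new-task examples can protect an earlier task, but it also reduces the effective sample size. Infinite-sample analyses of scoring rules capture only the first effect. We determine the largest retention gain over uniform full-data training that any choice of nonnegative sample weights can achieve. The setting is a noiseless two-task Gaussian teacher–student model with a ridge penalty, in the wide-input limit, at a fixed intermediate new-task loss. We assume nondegenerate task overlap and a well-conditioned error matrix, and take latent dimension $d\to\infty$ with pool size $d\ll n\le\exp(d^{1/20})$. The optimal gain is of order $n/d^2$ for $n\ll d^{3/2}$ and of order $\sqrt{\log(n/d^{3/2})/d}$ for $n\gg d^{3/2}$. We find its leading constant throughout. A hinge function of one quadratic score attains it, even though competing weights may depend arbitrarily on the whole pool. Hard selection has a sharp threshold at an explicit multiple of $d^{3/2}/\sqrt{\log d}$. With high probability, every proper subset is strictly worse than the full pool below this threshold, while above it deleting one example already helps.

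## 1 Introduction

A model trained on tasks in sequence must balance progress on the current task against damage to earlier ones. This balance can be changed through the learning rule, or through the emphasis placed on individual training examples. The second option leaves the learner intact, and it is natural to ask how much it can accomplish.

Zheng et al. (2026) study this option in a linear teacher–student model with shared and task-specific latent directions. With infinitely many samples and $d$ latent dimensions, weighting examples in proportion to their feature novelty improves retention by order $1/d$. They predict that keeping only the top-scoring fraction is stronger by a factor of order $\sqrt d$. Two questions remain. Could a different rule, perhaps one that optimizes all weights jointly, do much better? And how much of the benefit survives on a finite pool, where discarded examples cannot be replaced?

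We answer both questions for wide inputs, a well-conditioned error matrix, and pools of size $d\ll n\le\exp(d^{1/20})$. We optimize over all nonnegative weight vectors, with full knowledge of the pool and both teachers and with no computational restriction. At leading order, this nonconvex problem reduces to a scalar one, governed by the ratio $n/d^{3/2}$ (Theorem 1). Its solution combines the two familiar schemes: it discards examples below a score threshold and weights the others by their excess over that threshold.

Hard selection behaves differently. Until $n$ reaches an explicit multiple of $d^{3/2}/\sqrt{\log d}$, the full pool is the unique best among all $2^n$ subsets (Theorem 2). Reweighting gives a positive gain in the same range. Thus, for small pools, the best subset gains nothing over full-data training, and the $1/\sqrt d$ gain predicted for hard selection requires order $d^{3/2}$ examples under any rule.

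## 2 Related Work

**Continual learning theory.** Linear models have been used to relate forgetting to task order and task similarity (Evron et al., 2022; Hiratani, 2024) and to optimize regularization (Karpel et al., 2026). Peng et al. (2026) give recovery guarantees that allow data-dependent weights close to uniform. We fix the learner and determine the optimum over sample weights.

**Data selection in single-task learning.** Sorscher et al. (2022), Kolossov et al. (2023), and Dohmatob et al. (2025) analyze rules that act on each example separately, and identify settings where selection helps. Their high-dimensional analyses take sample size proportional to dimension. Hanneke et al. (2025) and Zhang (2026) allow arbitrary selection, but ask how well a small subset can reproduce the full-data fit on worst-case datasets. Influence approximations are widely used to choose subsets or weights (Wang et al., 2020; Nikdan et al., 2025). Our optimal score is an influence score of this kind. The contribution is to prove its global asymptotic optimality, including against weights for which a local approximation fails.

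**Data selection in continual learning.** Sanyal et al. (2025) reduce forgetting by favoring low-loss examples, and Jung et al. (2026) select examples under a Fisher-information drift budget. The closest work is Zheng et al. (2026), from which we take the model and the matched-loss comparison. They analyze specific scores in the population limit and examine finite pools numerically. They do not bound what other rules can achieve.

## 3 Set-up

**Structured teacher–student model.** A latent $s\sim\mathcal N(0,I_d)$ generates the input $x=A_js\in\mathbb R^{N_x}$ and target $y=B_js\in\mathbb R^{N_y}$ of task $j\in\{1,2\}$. Here $d$ is the full latent dimension, written $N_s$ by Zheng et al. All matrix entries are $\mathcal N(0,1/d)$. Readout columns have correlation $\rho_b$ across tasks. A fraction $\alpha$ of the feature columns is shared, with correlation $\rho_a$, and the rest are independent.

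We take $N_x\to\infty$ first. With $\gamma=d/N_x$, this gives $\gamma A_j^\top A_j=I$ and $\gamma A_2^\top A_1=D:=\operatorname{diag}(\rho_aI_{\alpha d},0)$. The task-1 solution $W_1=B_1A_1^\dagger$ has task-2 error matrix $\mathcal E=B_2-B_1D$.

**Learning from a weighted pool.** Given $n$ independent task-2 examples with latents $s_i$, the student minimizes
$$\sum_i v_i\|(W_1+\Delta W)x_i-y_i\|^2+\lambda\|\Delta W\|_F^2,\qquad v_i\ge0,\quad\lambda>0 .$$
Absorb the penalty into $w=v/(\gamma\lambda)$, and put
$$C=\sum_iw_is_is_i^\top,\qquad R=(I+C)^{-1},\qquad P=I-R .$$
The normal equations give $\Delta WA_2=\mathcal EP$ and $\Delta WA_1=\mathcal EPD$. Write $\tau=d^{-1}\operatorname{tr}$, $M=(d/N_y)\mathcal E^\top\mathcal E$, and $H=D^2$. The population test losses per output are
$$\mathcal L_1(w)=\tau(MPHP),\qquad \mathcal L_2(w)=\tau(MR^2).\tag{1}$$

We condition on the teachers. The results hold for any deterministic symmetric $M,H$ in (1) that satisfy the following assumption.

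**Assumption 1.** For a constant $\beta$,
$$\beta^{-1}I\preceq M\preceq\beta I,\qquad 0\preceq H\preceq I,\qquad \tau(H^2)-\tau(H)^2\ge\beta^{-1}.$$
Moreover, $d\to\infty$, $n/d\to\infty$, and $\log n\le d^{1/20}$.

Fix $\alpha\in(0,1)$, $\rho_a>0$, and $\eta_s:=1-2\rho_a\rho_b+\rho_a^2>0$. The matrix conditions then hold in the *block model* $M=\operatorname{diag}(\eta_sI_{\alpha d},I)$ of Zheng et al. They also hold with high probability for the realized teachers whenever $N_y\ge2d$, by fact (F3) in Appendix A.1.

**Retention gap.** Fix a gain $p\in(0,1)$ and set $m=1-p$ and $c=p/m$. The target loss $\ell=m^2\tau(M)$ is the task-2 loss at $P=pI$. Let $w^0=(c_0/n)\mathbf 1$ be the unique uniform weighting of the pool with $\mathcal L_2(w^0)=\ell$. Define
$$G(w)=\mathcal L_1(w^0)-\mathcal L_1(w),\qquad G^*=\sup\{G(w):w\ge0,\ \mathcal L_2(w)\le\ell\}.$$
The supremum is taken after the pool is drawn. It therefore covers every score, budget, penalty, and joint optimization of the weights. Restricting it to hard selections $w=t\mathbf 1_S$, with $t>0$ and $S\subseteq[n]$, defines $G^*_{\rm sel}$.

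## 4 Theory: optimal reweighting

**Two constants summarize the task pair.** Define
$$\mu=\frac{p\,\tau(MH)}{m\,\tau(M)},\qquad Q=p(MH+HM)-2\mu mM,\qquad K=H+\mu I .$$
The population trade-off curve has slope $-\mu$. The traceless matrix $Q$ is the gradient of $\mathcal L_1+\mu\mathcal L_2$ at $P=pI$. Put
$$a=pm\sqrt{2\tau(Q^2)},\qquad b=p^2m^2\tau(M)\tau(K),\qquad \kappa=\frac ab\,\frac n{d^{3/2}},\qquad z_i=-\frac{s_i^\top Qs_i}{\sqrt{2\operatorname{tr}Q^2}} .$$
The score $z_i$ has mean zero and variance one. For standard normal $Z$, let
$$\Psi(\kappa)=\min_{t\in\mathbb R}\Big\{t+\frac1\kappa+\frac\kappa4\,\mathbb E(Z-t)_+^2\Big\}.$$

**Theorem 1 (Optimal retention gap).** *Under Assumption 1, for fixed $p\in(0,1)$, with probability tending to one,*
$$G^*=(1+o(1))\,\frac a{\sqrt d}\,\Psi(\kappa).$$
*In particular,*
$$G^*=(1+o(1))\begin{cases}\dfrac{a^2}{4b}\,\dfrac n{d^2},& n\ll d^{3/2},\\[2ex] a\sqrt{\dfrac{2\log(n/d^{3/2})}d},& n\gg d^{3/2}.\end{cases}$$
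*A gap of $(1-o(1))G^*$ is attained by weights proportional to the hinge*
$$\omega_i^*=\frac\kappa2\,(z_i-t)_+,\tag{2}$$
*where $t$ makes the $\omega^*_i$ average to one and the penalty is tuned so that $\mathcal L_2=\ell$.*

**Reweighting trades score against effective sample size.** Write $\langle\cdot\rangle$ for an average over the pool. Call $\omega\ge0$ a *profile* if $\langle\omega\rangle=1$, and let
$$u(\omega)=\langle(\omega-1)z\rangle,\qquad\chi(\omega)=\langle(\omega-1)^2\rangle .$$
For the profiles that matter, the proof shows that the gap is approximately
$$\frac a{\sqrt d}\,u(\omega)-\frac{bd}n\,\chi(\omega).$$
The first term rewards a higher average score. The second is the cost of reducing the effective sample size to $n/(1+\chi)$. They balance at $n\asymp d^{3/2}$. The main work is to control the approximation uniformly over data-dependent weights, and to show that very large weights cannot help at leading order (Appendix A).

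**A centered novelty score is optimal in the block model.** With $\bar\eta=\alpha\eta_s+1-\alpha$, substitution gives
$$Q=\frac{2p\rho_a^2\eta_s}{\bar\eta}\operatorname{diag}\big((1-\alpha)I,\,-\alpha I\big),$$
$$a=\frac{2p^2m\rho_a^2\eta_s\sqrt{2\alpha(1-\alpha)}}{\bar\eta},\qquad b=\alpha p^2m\rho_a^2\,(m\bar\eta+p\eta_s).$$
The novelty score $\sigma_{\rm nov}(x)$ is the squared norm of the component of $x$ orthogonal to $\operatorname{col}(A_1)$. It equals $\gamma^{-1}s^\top(I-H)s$. Hence $z_i$ is a positive multiple of
$$\sigma_{\rm nov}(x_i)-(1-\alpha\rho_a^2)\|x_i\|^2 .$$
Once corrected for input magnitude, novelty is therefore an asymptotically optimal score at every readout similarity allowed by Assumption 1.

## 5 Extension to hard selection

**Deleting examples helps only above a sharp threshold.** Let $\varphi$ be the standard normal density and $z_B$ its upper-$B$ quantile. Define
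$$n_*=\frac ba\,\frac{d^{3/2}}{\sqrt{3\log d}},\qquad \Psi_{\rm sel}(\kappa)=\max_{0<B\le1}\Big\{\frac{\varphi(z_B)}B-\frac{1-B}{\kappa B}\Big\}.$$

**Theorem 2 (Threshold for hard selection).** *Under Assumption 1, for fixed $p,\varepsilon_0\in(0,1)$, the following hold with probability tending to one.*

*(a) If $n\le(1-\varepsilon_0)n_*$, then $G(t\mathbf 1_S)<0$ for every proper subset $S$ and every $t>0$ with $\mathcal L_2(t\mathbf 1_S)\le\ell$.*

*(b) If $n\ge(1+\varepsilon_0)n_*$, then deleting the example with the smallest $z_i$ and retuning the penalty gives $\mathcal L_2=\ell$ and $G>0$.*

*(c) If $\kappa\to\kappa_\infty\in(0,\infty)$, then $G^*_{\rm sel}=(1+o(1))\,a\Psi_{\rm sel}(\kappa_\infty)/\sqrt d$, and $0<\Psi_{\rm sel}(\kappa_\infty)<\Psi(\kappa_\infty)$.*

Each deletion costs about $bd/n^2$ through the smaller sample size. Deleting the lowest-scoring example gains about $a\sqrt{2\log n}/(n\sqrt d)$. These quantities meet at $n_*$, and part (a) shows that no combination of deletions helps earlier. In part (c), $\varphi(z_B)/B$ is the selection intensity in the population analysis of Zheng et al. The second term is its finite-pool price.

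## 6 Discussion

Under Assumption 1, the theorems settle how far sample weighting can improve on full-data training at leading order. Joint optimization of the weights has no asymptotic advantage over one quadratic score. The best way to use that score depends on the pool size: nearly uniform weights when $n\ll d^{3/2}$, and an increasingly selective hinge beyond that scale.

**Limitations.** We assume noiseless Gaussian data, infinitely wide inputs, and a single ridge solve. The results do not cover bounded $n/d$ or rank-deficient error matrices. The experiments of Zheng et al. mostly use few outputs and compare hard selection with a random subset of equal size, so Theorem 2 does not contradict them. Our results are asymptotic, and we report no experiments.

## A Derivation for optimal reweighting

Statements about the pool hold with probability tending to one, simultaneously over all weights and subsets mentioned. Constants in $\lesssim$, $O$, and $\Theta$ depend only on $p$ and $\beta$. Terms $o(\cdot)$ are uniform over weights and subsets, but may depend on the fixed parameters $h$ and $\varepsilon$.

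### A.1 Conventions and concentration facts

The constants $\mu,a,b$ are $\Theta(1)$. Indeed, $\tau(MH)\ge\beta^{-2}$. Also, $Q=p(MH_0+H_0M)$ with $H_0=H-(\mu m/p)I$, so $\tau(QH_0)\ge2p\,\tau(H_0^2)/\beta$. Cauchy–Schwarz then gives $\tau(Q^2)\ge4p^2/\beta^3$.

Set
$$\Lambda=\log n,\quad L=\log(n/d),\quad \nu=d/n+\sqrt{\Lambda/d},\quad k=\lceil\nu^{1/3}d\rceil,\quad g=a\Psi(\kappa)/\sqrt d .$$
Assumption 1 implies $L\to\infty$, $k\ge d^{5/6}$, $kL^3=o(d)$, and $\log(en/k)\lesssim L$.

Let $X_S$ have rows $s_i^\top$ for $i\in S$, and let $\Pi_S$ project onto their span. For a subspace $W$, let $\Pi_W$ be its orthogonal projector. Write $\hat C=n^{-1}\sum_i s_is_i^\top$, $Y_i=s_is_i^\top-I$, $Y(w)=\sum_i w_iY_i$, and $Y_S=Y(\mathbf 1_S)$.

We use five known facts. For the first four, see Davidson & Szarek (2001) and Vershynin (2018).

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$.
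- **(F2)** For symmetric $U$ and standard Gaussian $s$, $|s^\top Us-\operatorname{tr}U|\lesssim\|U\|_F\sqrt t+\|U\|t$ with probability at least $1-2e^{-t}$.
- **(F3)** For a standard Gaussian $j\times d$ matrix $X$, the square roots of all eigenvalues of $X^\top X$ lie within $\sqrt d+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$.
- **(F4)** A function of a Haar rotation in $SO(d)$ that is 1-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-\Omega(dt^2)}$.
- **(F5)** For every $w\ge0$, $P$ is a convex combination of the $\Pi_S$ with $|S|\le d$. The coefficient of $\Pi_S$ is $\det(X_SX_S^\top)\prod_{i\in S}w_i/\det(I+C)$ (Dereziński et al., 2020, Lemma 5).

**Lemma 1 (Geometry of the pool).**

*(a) $\|\hat C-I\|\lesssim\sqrt{d/n}$. For any given deterministic symmetric $U$ with $\|U\|\lesssim1$, $\max_i|s_i^\top Us_i-\operatorname{tr}U|\lesssim\sqrt{d\Lambda}$.*

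*(b) For $U\in\{I,M\}$ and $|S|\le k$, $\|d^{-1}X_SUX_S^\top-\tau(U)I\|=o(1/L)$.*

*(c) For $|S|=k$, fewer than $k$ indices $j\notin S$ have $\|\Pi_Ss_j\|^2<(1-d^{-1/4})k$.*

*(d) For all $w\ge0$, $|\tau(QP)|\lesssim\sqrt{\Lambda/d}$.*

*(e) For $|S|=j\ge1$, $\|X_S\|^2\lesssim d+j\log(en/j)$ and $\|Y_S\|_F\lesssim d\sqrt j+\Lambda j$.*

*(f) Fix $h\in(0,1)$. If $w\in[0,h/d]^n$ and $\sum_i w_i\le c+1$, then $Y(w)=Y'+Y''$ with $\|Y'\|\lesssim\sqrt h$ and $\|Y''\|_F\lesssim L/\sqrt h$.*

*Proof.* Part (a) follows from (F2) and (F3).

For (b), it suffices to take $|S|=k$. For a unit vector $y$, $X_S^\top y$ is standard Gaussian. Apply (F2) with $t$ a large multiple of $kL$, and take a union bound over $S$ and a $1/4$-net of size $9^k$. The resulting error is $O(\sqrt{kL/d})=o(1/L)$.

For (c), conditionally on $X_S$ the squared norms are independent $\chi^2_k$ variables. Each is below the stated level with probability at most $e^{-k/(4\sqrt d)}$. The failure probability is at most $n^{2k}e^{-k^2/(4\sqrt d)}\to0$.

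For (d), the law of $\Pi_S$ is rotation invariant. For a fixed projector $\Pi$, the function $O\mapsto\tau(QO\Pi O^\top)$ has mean zero and is $O(d^{-1/2})$-Lipschitz. Apply (F4) to the at most $(n+1)^d$ sets of size at most $d$, and then use (F5).

For (e), let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $X_S^\top X_S$, and put $\xi_r=(|\sigma_r-\sqrt j|-2\sqrt d)_+$. The vector of singular values is 1-Lipschitz in Frobenius norm, so $\|\xi\|_2$ is too. Its median is zero by (F3). By (F1) and a union bound,
$$\|\xi\|_2^2\lesssim j\log(en/j)\quad\text{for all nonempty }S .$$
This bounds $\|X_S\|$. The eigenvalues of $Y_S$ satisfy
$$|\sigma_r^2-j|\le(2\sqrt d+\xi_r)(2\sqrt j+2\sqrt d+\xi_r),\tag{3}$$
which gives the Frobenius bound for $j\ge d$. For $j<d$, only $j$ of the $\sigma_r$ are nonzero, so $\|Y_S\|_F\le\|X_S^\top X_S\|_F+j\sqrt d\lesssim d\sqrt j+\|\xi\|_2^2$.

For (f), let $q=\lceil(c+1)d/h\rceil$, so that $d\le q\le n$ for large $d$. The vector $w$ is a convex combination of vectors $(h/d)\mathbf 1_S$ with $|S|\le q$. For such $S$, the bound (3) is $O(\sqrt{qd}+\xi_r^2\sqrt{q/d})$, and $\|\xi\|_2^2\lesssim qL$. Splitting the eigenvalues accordingly gives the decomposition for $(h/d)Y_S$. Convex combinations preserve both norm bounds. ∎

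### A.2 The scalar problem

Let $\Psi_n(\kappa)$ be the maximum of $u(\omega)-\chi(\omega)/\kappa$ over profiles. This is a Euclidean projection onto a simplex, whose hinge solution is well known (see Martins & Astudillo, 2016).

**Lemma 2 (Scalar optimum).** *The hinge (2) attains $\Psi_n(\kappa)$, and $\chi(\omega^*)/\kappa\le\Psi_n(\kappa)$. Both $\Psi_n$ and $\Psi$ are nondecreasing, and become nonincreasing after division by $\kappa$. Moreover, $\Psi_n(\kappa)=(1+o(1))\Psi(\kappa)$. Finally, $\Psi(\kappa)\sim\kappa/4$ as $\kappa\to0$ and $\Psi(\kappa)\sim\sqrt{2\log\kappa}$ as $\kappa\to\infty$.*

*Proof.* For any profile and any $t$,
$$u-\frac\chi\kappa=t+\frac1\kappa-\langle z\rangle+\Big\langle\omega(z-t)-\frac{\omega^2}\kappa\Big\rangle\le t+\frac1\kappa-\langle z\rangle+\frac\kappa4\langle(z-t)_+^2\rangle,\tag{4}$$
with equality for the hinge. The same computation identifies $\Psi$ with the maximum obtained when the empirical law of $z$ is replaced by the law of $Z$.

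Monotonicity is immediate. For $r\in(0,1]$, the profile $1+r(\omega^*-1)$ has values $ru$ and $r^2\chi$. This gives $\Psi_n(r\kappa)\ge r\Psi_n(\kappa)$, and likewise for $\Psi$. Optimality at $r=1$ gives $u\ge2\chi/\kappa$, hence $\chi(\omega^*)/\kappa\le\Psi_n(\kappa)$.

Diagonalizing $Q$ gives $\log\mathbb Ee^{tz_i}=t^2/2+O(|t|^3/\sqrt d)$ for $|t|=o(\sqrt d)$. Thus $z_i$ converges to $Z$ in law and in all moments. The Gärtner–Ellis theorem gives $\log\Pr(\pm z_i>t)=-(1+o(1))t^2/2$ for $1\ll t\ll\sqrt d$. In particular,
$$\max_iz_i=(1+o(1))\sqrt{2\Lambda},\qquad\min_iz_i=-(1+o(1))\sqrt{2\Lambda}.\tag{5}$$

By passing to subsequences, it suffices to consider three cases.

If $\kappa\to\kappa_\infty\in(0,\infty)$, let $t$ be the Gaussian minimizer at $\kappa_\infty$. Use (4) for the upper bound and the profile proportional to $(z_i-t)_+$ for the lower bound. Both converge to $\Psi(\kappa_\infty)$ by the law of large numbers.

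If $\kappa\to0$, completing the square gives $\Psi_n\le\kappa\langle z^2\rangle/4$. Conversely, let $y_i$ be $z_i$ clipped to $[-T,T]$. For small $\kappa$, $1+\kappa(y-\langle y\rangle)/2$ is a profile. Its value divided by $\kappa$ tends to $1/4$ as $d\to\infty$ and then $T\to\infty$.

If $\kappa\to\infty$, take $t=(1+\varepsilon)\sqrt{2\log\kappa}$. Then $\mathbb E(z_i-t)_+^2\le\mathbb Ee^{t(z_i-t)}\le1/\kappa$ for large $d$. By (4) and Markov's inequality, $\Psi_n\le(1+o(1))t$. Next take $t=(1-\varepsilon)\sqrt{2\log\kappa}$. We have $\Pr(z_i>t)\ge2/\kappa$ and $n/\kappa\to\infty$, so at least $n/\kappa$ scores exceed $t$. The uniform profile on those scores has value at least $t-1-o(1)$.

The last two arguments also apply to the law of $Z$, and give the stated asymptotics of $\Psi$. ∎

Lemma 2 implies
$$g\gtrsim\min\{n/d^2,\ d^{-1/2}\},\qquad g=o(1),\qquad L^4/d=o(g).\tag{6}$$

### A.3 Quadratic forms in the weights

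For $\delta\in\mathbb R^n$, write $\delta_\Sigma=\sum_i\delta_i$ and $\Delta=\sum_i\delta_is_is_i^\top=\delta_\Sigma I+Y(\delta)$. Define
$$N(\delta)=m^4\tau(MK)\,\delta_\Sigma^2+\frac b{c^2}\,d\|\delta\|_2^2,\qquad \varrho(\delta)=\frac{\Lambda^4\|\delta\|_1^2}d .$$
Then $N(\delta)=\Theta(\delta_\Sigma^2+d\|\delta\|_2^2)$. The term $\varrho$ is negligible in two situations:
$$\varrho=o(N)\ \text{ if }n\le d^{7/4};\qquad\varrho=o(g)\ \text{ if }n>d^{7/4}\text{ and }\|\delta\|_1\lesssim1.\tag{7}$$
The first uses $\|\delta\|_1^2\le n\|\delta\|_2^2$, and the second uses (6).

The next estimate is related to the restricted isometry bounds of Adamczak et al. (2011) and Fengler & Jung (2019), and uses a similar decoupling argument.

**Lemma 3 (Uniform quadratic approximation).** *Let $U,V$ be deterministic symmetric matrices of norm $O(1)$. For all $\delta\in\mathbb R^n$,*
$$\tau(U\Delta V\Delta)=\tau(UV)\,\delta_\Sigma^2+\tau(U)\tau(V)\,d\|\delta\|_2^2+o(N)+O(\varrho).$$
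*In particular, $\tau(\Delta^2)\lesssim N+\varrho$.*

*Proof.* The form $[Y,Y']=\tau(UYVY')$ is symmetric on symmetric matrices. By Lemma 1(a),
$$|\delta_\Sigma[I,Y(\delta)]|\lesssim|\delta_\Sigma|\,\|\delta\|_1\sqrt{\Lambda/d}\le\delta_\Sigma^2/\Lambda+\varrho,$$
$$[Y_i,Y_i]=d^{-1}(s_i^\top Us_i)(s_i^\top Vs_i)+O(1)=d\,\big(\tau(U)\tau(V)+o(1)\big).$$
It remains to bound $\sum_{i\ne j}\delta_i\delta_j[Y_i,Y_j]$.

Take disjoint nonempty sets $S,T$ with $|T|\le|S|$. Given $X_T$, the quantity $[Y_S,Y_T]$ is a sum of $|S|$ independent centered Gaussian quadratic forms, each with Frobenius norm $O(\|Y_T\|_F/d)$. Apply (F2) with $t=4|S|\Lambda$. There are at most $n^{2j}$ pairs with $|S|=j$, so simultaneously
$$|[Y_S,Y_T]|\lesssim\Lambda|S|\,\|Y_T\|_F/d .$$
By Lemma 1(e) and symmetry, all disjoint $S,T$ satisfy
$$|[Y_S,Y_T]|\lesssim\Lambda\big(|S|\sqrt{|T|}+|T|\sqrt{|S|}\big)+\Lambda^2|S||T|/d.\tag{8}$$

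A nonnegative vector $v$ equals $\int_0^\infty\mathbf 1_{S_t}\,dt$, where $S_t=\{i:v_i>t\}$. We have $\int|S_t|\,dt=\|v\|_1$. Ordering its entries decreasingly,
$$\int\sqrt{|S_t|}\,dt=\sum_jv_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\lesssim\sqrt\Lambda\,\|v\|_2 .$$
Split $\delta$ into positive and negative parts and integrate (8). For every $S$,
$$|[Y(\delta\mathbf 1_S),Y(\delta\mathbf 1_{S^c})]|\lesssim\Lambda^{3/2}\|\delta\|_1\|\delta\|_2+\Lambda^2\|\delta\|_1^2/d\lesssim d\|\delta\|_2^2/\Lambda+\varrho .$$
The off-diagonal sum is four times the average of $[Y(\delta\mathbf 1_S),Y(\delta\mathbf 1_{S^c})]$ over a uniformly random $S$. ∎

### A.4 Expansion around uniform weighting

Let $F=\mathcal L_1+\hat\mu\mathcal L_2$, where $\hat\mu$ is chosen so that $\sum_i\partial_iF(w^0)=0$. Put $\hat K=H+\hat\mu I$. As a function of the symmetric matrix $P$, $F$ is exactly quadratic:
$$F(P+E)=F(P)+\tau(\hat Q(P)E)+\tau(ME\hat KE),\tag{9}$$
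$$\hat Q(P)=Q-2m(\hat\mu-\mu)M+M(P-pI)\hat K+\hat K(P-pI)M .$$
Let $R_0,P_0$ correspond to $w^0$, and set $\Gamma=R_0\hat Q(P_0)R_0$. Then $\partial_iF(w^0)=s_i^\top\Gamma s_i/d$.

**Lemma 4 (Sample influences).** *The quantities $|c_0-c|$, $|\hat\mu-\mu|$, $\|R_0-mI\|$, and $\|\Gamma-m^2Q\|$ are $O(\sqrt{d/n})$. Furthermore,*
$$\partial_iF(w^0)=-\frac a{c\sqrt d}\,(z_i-\langle z\rangle)+e_i,\qquad\|e\|_2^2\le L,\quad\|e\|_\infty\lesssim\sqrt{\Lambda/n}.$$

*Proof.* Consider the losses at $C=t\hat C$. Near $(t,\hat C)=(c,I)$, they and their $t$-derivatives are $O(1)$-Lipschitz in $t$ and in the operator norm of $\hat C$. Also, $\partial_t\mathcal L_2$ is negative and bounded away from zero. Hence $c_0$, $\hat\mu=-\partial_t\mathcal L_1/\partial_t\mathcal L_2$, $R_0$, and $\Gamma$ are $O(1)$-Lipschitz functions of $\hat C$ near $I$. Their values at $I$ are $c$, $\mu$, $mI$, and $m^2Q$. Lemma 1(a) gives the first claim.

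Let $f_i=s_i^\top(\Gamma-m^2Q)s_i/d$. Consider the set of pools with $\|\hat C-I\|\lesssim\sqrt{d/n}$ and $\max_j\|s_j\|^2\le2d$. For two data matrices $X,X'$ in this set, $\|\hat C-\hat C'\|\lesssim\|X-X'\|_F/\sqrt n$. Therefore
$$|f_i(X)-f_i(X')|\lesssim\frac1d\Big(\sqrt d\,\sqrt{d/n}+\frac d{\sqrt n}\Big)\|X-X'\|_F\lesssim\frac{\|X-X'\|_F}{\sqrt n}.$$
Extend $f_1$ to all pools with the same Lipschitz constant, and extend the other $f_i$ by permuting rows. These extensions have a common mean $f_*$. By (F1),
$$\max_i|f_i-f_*|\lesssim\sqrt{\Lambda/n},\qquad\mathbb E\sum_i(f_i-f_*)^2\lesssim1 .$$
Now $\partial_iF(w^0)=-az_i/(c\sqrt d)+f_i$, and these derivatives sum to zero. Thus $e_i=f_i-\langle f\rangle$. Markov's inequality and $L\to\infty$ finish the proof. ∎

Call $w\ge0$ *$\varepsilon$-light* if $\max_iw_i\le\varepsilon/d$ and $|\sum_iw_i-c|\le\varepsilon$.

**Proposition 1 (Expansion of the objective).** *For every $w\ge0$, with $\delta=w-w^0$,*
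$$F(w)-F(w^0)=\sum_i\delta_i\,\partial_iF(w^0)+(1+o(1))N+O\big(\varrho+\|\Delta^2\|_F\|\Delta\|_F/d\big).\tag{10}$$
*Fix a sufficiently small $\varepsilon>0$. If $w=(\theta c/n)\,\omega$ is $\varepsilon$-light and $\omega$ is a profile, then $\theta=1+O(\varepsilon)$ and*
$$F(w^0)-F(w)=\frac a{\sqrt d}\Big[\theta u(\omega)-\big(1+O(\sqrt\varepsilon)\big)\frac{\chi(\omega)}\kappa\Big]-\Theta(\delta_\Sigma^2)+o(g).\tag{11}$$

*Proof.* The resolvent identity gives
$$E:=P-P_0=R\Delta R_0=R_0\Delta R_0-R_0\Delta R\Delta R_0 .$$
By (9),
$$F(w)-F(w^0)=\tau(\Gamma\Delta)-\tau(\Gamma\Delta R\Delta)+\tau(ME\hat KE).$$
The first term is the linear term of (10). For the others, use
$$R\Delta-m\Delta=(R_0-mI)\Delta-mR\Delta^2-R\Delta(R_0-mI)\Delta .$$
Since $\|R\Delta\|=\|I-RR_0^{-1}\|\lesssim1$, this has Frobenius norm at most $\|\Delta^2\|_F+o(\|\Delta\|_F)$. Also $\|R\Delta\|_F\le\|\Delta\|_F$. By Lemma 4, the last two terms therefore equal
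$$-m^3\tau(Q\Delta^2)+m^4\tau(M\Delta K\Delta)+o(\tau(\Delta^2))+O(\|\Delta^2\|_F\|\Delta\|_F/d).$$
Apply Lemma 3, using $\tau(Q)=0$ and $m^4\tau(M)\tau(K)=b/c^2$, to obtain (10).

Now let $w$ be $\varepsilon$-light. Applying Lemma 1(f) to $w$ and $w^0$ gives $\Delta=\Delta'+\Delta''$, with $\|\Delta'\|\lesssim\sqrt\varepsilon$ and $\|\Delta''\|_F\lesssim L/\sqrt\varepsilon$. From $\Delta^2=\Delta'\Delta+\Delta''\Delta'+(\Delta'')^2$, we get $\|\Delta^2\|_F\lesssim\sqrt\varepsilon\|\Delta\|_F+L^2/\varepsilon$. Consequently,
$$\|\Delta^2\|_F\|\Delta\|_F/d\lesssim\sqrt\varepsilon\,(N+\varrho)+\varepsilon^{-5/2}L^4/d .$$
The influence errors contribute
$$\Big|\sum_i\delta_ie_i\Big|\le\sqrt L\,\|\delta\|_2\le d\|\delta\|_2^2/L+L^2/d .$$
By (6) and (7), all these errors are $O(\sqrt\varepsilon N)+o(g)$. Finally, substitute
$$\sum_i\delta_i(z_i-\langle z\rangle)=\theta c\,u(\omega),\qquad\|\delta\|_2^2=\frac{\theta^2c^2\chi(\omega)+\delta_\Sigma^2}n,\qquad\frac{bd}n=\frac a{\kappa\sqrt d}.\qquad∎$$

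### A.5 Large weights do not help

Call $w\ge0$ *competitive* if $F(w)\le F(w^0)$. Since $\hat\mu>0$,
$$\mathcal L_2(w)\le\ell\quad\Longrightarrow\quad G(w)\le F(w^0)-F(w),\tag{12}$$
with equality when $\mathcal L_2(w)=\ell$.

**Lemma 5 (Few large weights).** *Fix $h>0$. Every competitive $w$ has fewer than $k$ entries above $h/d$, and its other entries sum to $c+o(1)$.*

*Proof.* Let $v=\tau((P-pI)^2)$. Apply (9) at $pI$. Since $M$ and $\hat K$ are well conditioned, Lemmas 1(d) and 4 give
$$F(P)-F(pI)=\Theta(v)+O(\nu+\sqrt{\nu v}).$$
For $w^0$, the right side is $O(\nu)$. Thus every competitive $w$ has $v\lesssim\nu$.

Put $\zeta=\nu^{1/12}$. Let $V$ be spanned by the eigenvectors of $C$ with eigenvalues outside $[c-\zeta,c+\zeta]$. Each contributes $\Omega(\zeta^2/d)$ to $v$, so $\dim V\lesssim\nu^{5/6}d$.

We need two observations. First, by Lemma 1(b), every subspace $W$ satisfies
$$\sum_{i\in S}\|\Pi_Ws_i\|^2\le2d\dim W\qquad(|S|\le k).\tag{13}$$
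Hence, if $d\dim W/t=o(k)$, only $o(k)$ indices have $\|\Pi_Ws_i\|^2>t$. Second,
$$\sum_{i\notin T}w_i\ge c-o(1)\qquad(|T|\le3k).\tag{14}$$
To see this, consider the subspace orthogonal to $V$ and to all $s_i$ with $i\in T$. It has dimension $d-o(d)$. The trace of $C$ on it is at least $(c-o(1))d$ and at most $\sum_{i\notin T}w_i\|s_i\|^2$.

Suppose a set $S$ of $k$ indices has weights above $h/d$. Let $W=\operatorname{span}\{s_i:i\in S\}\cap V^\perp$, and let $W'$ be its orthogonal complement within that span. Then $\dim W'\le\dim V$, and
$$\frac{d\dim W'}{\zeta k}\lesssim\nu^{5/12}d=o(k).$$
Combine Lemma 1(c) with the first observation, applied to $W'$ at $t=\zeta k$. Outside a set $T\supseteq S$ of size at most $3k$, we get $\|\Pi_Ws_j\|^2\ge(1-o(1))k$. Also, (13) gives $\sum_{i\in S}\|\Pi_Ws_i\|^2\ge(1-o(1))kd$. By (14),
$$(c+\zeta)k\ge\operatorname{tr}(\Pi_WC)\ge(h+c-o(1))k,$$
a contradiction. This proves the first claim, and (14) gives the lower bound in the second.

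For the upper bound, all but $o(k)$ indices have $\|\Pi_Vs_i\|^2\le\zeta d$. Their weights sum to at most $c+o(1)$, because $\operatorname{tr}(\Pi_{V^\perp}C)\le(c+\zeta)d$. The exceptional indices with weight at most $h/d$ contribute $o(1)$. ∎

**Proposition 2 (Reduction to light weights).** *Fix a sufficiently small $\varepsilon>0$. For every competitive $w$, there is an $\varepsilon$-light $w'$ with $F(w')\le F(w)+o(g)$.*

*Proof.* Let $S=\{i:w_i>\varepsilon^4/d\}$ and $C_-=\sum_{i\notin S}w_is_is_i^\top$. Lemmas 5 and 1(f) give $|S|<k$ and
$$C_--cI=Y'+Y'',\qquad\|Y'\|\lesssim\varepsilon^2,\quad\|Y''\|_F\lesssim L/\varepsilon^2 .$$
Write $\hat s_i=s_i/\|s_i\|$. By Lemma 1(b),
$$\sum_{i\in S}\big(\|Y''\hat s_i\|^2+\|Y''M\hat s_i\|^2\big)\lesssim L^2/\varepsilon^4 .$$
Call $i\in S$ *regular* if both norms are at most $\varepsilon^2$. All but $O(L^2/\varepsilon^8)$ indices of $S$ are regular.

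We claim that deleting a regular $i$ with $w_i>\varepsilon/d$ strictly decreases $F$. Let $R',P'$ be the matrices after deletion, and take $y\in\{\hat s_i,M\hat s_i\}$. By Lemma 1(b), the projection of $y$ onto the span of the other examples in $S$ has norm $o(1/L)$. Subtract this projection to obtain $\tilde y$. Then
$$(R')^{-1}\tilde y=(I+C_-)\tilde y=(1+c)\tilde y+O(\varepsilon^2).$$
Since $\|R'\|\le1$ and $m=1/(1+c)$, we get $R'y=my+O(\varepsilon^2)$. Thus
$$r:=R'\hat s_i=m\hat s_i+O(\varepsilon^2),\qquad\|(P'-pI)M\hat s_i\|\lesssim\varepsilon^2 .$$
Lemma 1(a) gives $\hat s_i^\top Q\hat s_i=o(1)$. The formula for $\hat Q$ now yields $r^\top\hat Q(P')r=O(\varepsilon^2)$.

By the Sherman–Morrison formula,
$$P=P'+\vartheta rr^\top,\qquad\vartheta=\frac{w_i\|s_i\|^2}{1+w_is_i^\top R's_i}\gtrsim\varepsilon .$$
For sufficiently small $\varepsilon$, (9) gives
$$F(P)-F(P')=\frac\vartheta d\Big[O(\varepsilon^2)+\vartheta\,(r^\top Mr)(r^\top\hat Kr)\Big]>0,$$
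as claimed.

The new vector is still competitive, so we may repeat the argument. The process ends at a competitive vector with $O(L^2/\varepsilon^8)$ entries above $\varepsilon/d$. Set these entries to zero. The result is $\varepsilon$-light by Lemma 5. Each of these last deletions changes $P$ by a rank-one matrix of norm at most one, and hence changes $F$ by $O(1/d)$. Their total cost is $o(g)$ by (6). ∎

### A.6 Matching the task-2 loss and proof of Theorem 1

**Lemma 6 (Loss matching).** *Suppose a profile satisfies $\max_i\omega_i=o(n/d)$, $u(\omega)\ge0$, and $\chi(\omega)/(\kappa\Psi(\kappa))$ is bounded. Then a multiple of $\omega$ has $\mathcal L_2=\ell$ and*
$$G=\frac a{\sqrt d}\big(u(\omega)-\chi(\omega)/\kappa\big)+o(g).$$

*Proof.* Constants in this proof may also depend on the assumed bound. Start with $w=(c_0/n)\omega$. Then $\delta_\Sigma=0$, $N\lesssim g$, $\varrho=o(g)$, and $\tau(\Delta^2)\lesssim g$. The resolvent identity and Lemma 4 give
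$$\mathcal L_2(w)-\ell=-2m^3\tau(M\Delta)+o\big(\tau(\Delta^2)^{1/2}\big)+O(\tau(\Delta^2)).$$
Since $\delta_\Sigma=0$, Lemma 1(a) gives $|\tau(M\Delta)|\lesssim\|\delta\|_1\sqrt{\Lambda/d}\le\sqrt\varrho$. Thus $\mathcal L_2(w)-\ell=o(\sqrt g)$.

For $t\in[1/2,2]$, the derivative
$$\partial_t\mathcal L_2(tw)=-2\tau\big(MC(I+tC)^{-3}\big)\tag{15}$$
is negative and bounded away from zero, because $\tau((C-cI)^2)=o(1)$. Hence $\mathcal L_2(tw)=\ell$ for some $t=1+o(\sqrt g)$.

The vector $tw$ has $\delta_\Sigma^2=o(g)$ and is $\varepsilon$-light for every fixed $\varepsilon$. Also, $0\le u\le\Psi_n(\kappa)+\chi/\kappa\lesssim\Psi(\kappa)$. Apply (11) and (12), and let $\varepsilon\to0$. ∎

*Proof of Theorem 1.* Take $w\ge0$ with $\mathcal L_2(w)\le\ell$ and $G(w)\ge0$. It is competitive by (12). Replace it using Proposition 2 and apply (11). Lemma 2 gives
$$G(w)\le(1+O(\varepsilon))\frac a{\sqrt d}\,\Psi_n\big((1+O(\sqrt\varepsilon))\kappa\big)+o(g)\le\big(1+O(\sqrt\varepsilon)+o(1)\big)g .$$
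Since $\varepsilon$ is arbitrary, $G^*\le(1+o(1))g$.

For the hinge, (5) gives $\max_i\omega_i^*\lesssim1+\kappa\sqrt\Lambda=o(n/d)$. Lemma 2 supplies the other hypotheses of Lemma 6. The gap of the hinge is therefore $a\Psi_n(\kappa)/\sqrt d+o(g)=(1+o(1))g$. The two limiting formulas follow from Lemma 2. ∎

## B Derivation for hard selection

If $w=t\mathbf 1_S$ is competitive, then Lemma 5 shows that $t\le\varepsilon/d$ for each fixed $\varepsilon$. Otherwise, its entries not exceeding $\varepsilon/d$ would sum to zero. The same lemma gives $t|S|=c+o(1)$, so (11) applies. With $B=|S|/n$, the profile $\omega=\mathbf 1_S/B$ satisfies
$$\chi(\omega)=\frac{1-B}B,\qquad u(\omega)\le(1+o(1))\sqrt{\chi(\omega)}.\tag{16}$$

### B.1 Below the threshold: proof of Theorem 2(a)

Here $n\le d^{3/2}$, $\kappa\to0$, and $\kappa\sqrt{2\Lambda}\le1-\varepsilon_0$. Suppose $t\mathbf 1_S$ is competitive and $T=[n]\setminus S$ is nonempty. For a fixed small $\varepsilon$, (11) and (16) give
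$$0\le2\sqrt\chi-\frac\chi{2\kappa}+o(\kappa).$$
Thus $\chi\lesssim\kappa^2$, so $|T|=o(n)$ and $tn=c+o(1)$. By Lemma 1(e),
$$\Delta=(tn-c_0)\hat C-tX_T^\top X_T$$
has operator norm $o(1)$. Together with (7) and Lemma 3, this makes the entire error in (10) of size $o(N)$. No additive error remains, so the expansion can resolve a single deletion.

The influences sum to zero, and therefore
$$F(t\mathbf 1_S)-F(w^0)=-t\sum_{i\in T}\partial_iF(w^0)+(1+o(1))N.\tag{17}$$
Since $\delta_i=-c_0/n$ on $T$, we have $N\ge(1-o(1))\,bd|T|/n^2$. Lemma 4 and (5) give
$$\max_i\partial_iF(w^0)\le(1+o(1))\frac{a\sqrt{2\Lambda}}{c\sqrt d}.$$
It follows that
$$F(t\mathbf 1_S)-F(w^0)\ge\frac{bd|T|}{n^2}\Big(1-\kappa\sqrt{2\Lambda}-o(1)\Big)>0,$$
a contradiction. No proper subset is competitive, and (12) proves the claim. ∎

### B.2 Above the threshold: proof of Theorem 2(b)

Now $\kappa\sqrt{2\Lambda}\ge1+\varepsilon_0-o(1)$. Delete the example with the smallest score from $w^0$. This changes $P$ by a rank-one matrix of norm $O(d/n)$, and so changes $\mathcal L_2$ by $O(1/n)$. By (15), the target loss is restored at common weight $t=(c_0/n)(1+O(1/n))$.

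For these weights, $\|\delta\|_1\lesssim1/n$, $\|\Delta\|\lesssim d/n$, and $N=(1+o(1))\,bd/n^2$. In particular $\varrho=o(N)$, so (17) holds again. Lemma 4, (5), and (12) give
$$G=\frac{bd}{n^2}\Big((1+o(1))\,\kappa\sqrt{2\Lambda}-1+o(1)\Big)>0.\qquad∎$$

### B.3 The critical window: proof of Theorem 2(c)

The empirical law of the scores converges to that of $Z$ in Wasserstein distance $W_1$. Hence the largest $u(\mathbf 1_S/B)$ among sets of size $Bn$ is $\varphi(z_B)/B+o(1)$, uniformly over $B\ge B_0$, for any fixed $B_0>0$.

By (11) and (16), sets with $B<B_0$ are not competitive if $B_0$ is small enough in terms of $\kappa_\infty$. Applying (11) and (12) to the other sets and letting $\varepsilon\to0$ gives the upper bound. Lemma 6, applied to the highest-scoring examples at a maximizing budget, gives the lower bound.

Finally, $\Psi_{\rm sel}>0$ because $\varphi(z_B)/(1-B)\to\infty$ as $B\to1$. The value $\Psi_{\rm sel}$ is attained in the Gaussian problem defining $\Psi$ by a two-valued profile. That problem is strictly concave and its unique maximizer is a hinge, so $\Psi_{\rm sel}<\Psi$. ∎
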